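# THE COMPLEXITY OF UNCONSTRAINED VARIATIONAL INEQUALITIES WITH A LIPSCHITZ PSEUDOMONOTONE GRADIENT OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^d\to\mathbb R$ have a pseudomonotone $L$-Lipschitz gradient. We determine the exponent of the dimension-free complexity of finding $x$ with $\|\nabla f(x)\|\le\varepsilon$ by randomized methods that evaluate $f$ and $\nabla f$. The number of evaluations is $\kappa^{4/5+o(1)}$. Here $\kappa=L\Delta/\varepsilon^2$ if the initial gap in value is at most $\Delta$, and $\kappa=LR/\varepsilon$ if a solution lies within distance $R$. The exponent is strictly between that of convex problems, $1/2$, and that of gradient methods, $1$. The upper bound holds for all quasiconvex $f$ with $L$-Lipschitz gradient and is obtained by following a Tikhonov trajectory with a distant random centre.

*Key words and phrases.* Pseudomonotone operator, quasiconvex function, Tikhonov trajectory, acceleration, oracle complexity.

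## 1. Introduction

We begin with the classes of problems under study.

**Definition 1.1.** *For a closed convex set $K\subset\mathbb R^d$ and $F:K\to\mathbb R^d$, the problem $\mathrm{VI}(K,F)$ asks for $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. The operator $F$ is pseudomonotone if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. A differentiable function $f$ is pseudoconvex if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$, and quasiconvex if its sublevel sets are convex.*

A gradient $\nabla f$ is pseudomonotone exactly when $f$ is pseudoconvex [8]. Pseudoconvex functions are quasiconvex, and differentiable quasiconvex functions satisfy
$$f(p)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x-p\rangle\ge0. \tag{1.1}$$

Answering a question of Facchinei and Pang, Hao proved that Tikhonov regularization converges without monotonicity.

**Theorem 1.1** (see [5, Theorem 2.1]). *Let $F$ be continuous and pseudomonotone, and let $\mathrm{VI}(K,F)$ be solvable. Then $\mathrm{VI}(K,F+\lambda I)$ is solvable for every $\lambda>0$, and its solutions tend to the least-norm solution of $\mathrm{VI}(K,F)$ as $\lambda\to0^+$.*

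For monotone problems, regularization also gives speed. The regularized operator is strongly monotone, and this leads to accelerated methods [3, 11]. That argument is lost for pseudomonotone problems: by [5, Example 3.1], $F+\lambda I$ may fail to be pseudomonotone, and the regularized problem may have several solutions. How much acceleration remains? We answer this question for $K=\mathbb R^d$ and $F=\nabla f$.

**Definition 1.2.** *An evaluation at $x$ returns $f(x)$ and $\nabla f(x)$. A method chooses evaluation points adaptively, possibly at random. It succeeds when it evaluates an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.*

Let $\nabla f$ be $L$-Lipschitz, let $x_0$ be the starting point, and let $\kappa\ge1$. Methods are given $x_0,L,\varepsilon,\kappa$. There are two usual hypotheses:

- **(A)** $f(x_0)-\inf f\le\kappa\varepsilon^2/L$;
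- **(B)** $f$ has a minimizer within distance $\kappa\varepsilon/L$ of $x_0$.

We are interested in bounds that do not depend on $d$. For bounds polynomial in $d$, see [1].

For convex $f$, the optimal number of evaluations is $\kappa^{1/2}$, up to logarithms, under either hypothesis [2, 11]. For arbitrary $f$ under (A), it is of order $\kappa$ and is attained by gradient descent [2]. For quasiconvex $f$ under (B), the normalized gradient method [6, 10] followed by gradient descent needs $O(\kappa)$ evaluations. Acceleration is known under quantitative assumptions such as quasar-convexity [7, 12]. We know of no earlier dimension-free exponent below $1$ for all pseudoconvex functions, and of no lower bound separating them from convex ones.

Section 2 shows that $\kappa^{4/5+o(1)}$ evaluations suffice for a randomized method under either hypothesis. The examples of Section 3 show that the exponent $4/5$ is optimal.

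## 2. Convergence theorem

Our first main result is the following.

**Theorem 2.1.** *For every $\eta>0$ there are a constant $C_\eta$ and a randomized method with the following property. If $f:\mathbb R^d\to\mathbb R$ is quasiconvex, $\nabla f$ is $L$-Lipschitz, and* (A) *or* (B) *holds, then with probability at least $1/2$ the method finds an $\varepsilon$-stationary point within $C_\eta\kappa^{4/5+\eta}$ evaluations.*

Replacing $f$ by $x\mapsto L\varepsilon^{-2}f(\varepsilon x/L)$, we assume $L=\varepsilon=1$. Every procedure below *stops* the whole computation as soon as it evaluates a point with $\|\nabla f\|\le1$. We write $B(x,r)$ for a closed ball.

The proof rests on three lemmas. The first says that one can move within a sublevel set at the accelerated rate. Its two-sequence iteration with a search on a segment is the device used in [7, 12].

**Lemma 2.1.** *Let $1\le G\le\ell$, let $w\in\mathbb R^d$, and let $B$ be a closed ball. There is a deterministic procedure with $O((\ell/G)\log^3 2\ell)$ evaluations that returns a point $y$ with*
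$$f(y)\le f(w)+G^2,\qquad \operatorname{dist}(y,B)\le G, \tag{2.1}$$
*whenever some $p\in B$ satisfies $f(p)\le f(w)$ and $\|p-w\|\le\ell$.*

*Proof.* Put $t=f(w)$ and
$$\varphi(y)=\min_z\big\{(f(z)-t)_++\|z-y\|^2\big\}.$$
The function $(f-t)_++\frac12\|\cdot\|^2$ is convex. Hence the minimized function is $1$-strongly convex, its minimizer $z(y)$ is $2$-Lipschitz, and $\nabla\varphi(y)=2(y-z(y))$ is $6$-Lipschitz.

At $z=z(y)$ the optimality condition reads $\nabla\varphi(y)=\theta\nabla f(z)$, where $\theta\in[0,1]$ and $\theta=0$ if $f(z)<t$. By (1.1),
$$\langle\nabla\varphi(y),y-p\rangle=\theta\langle\nabla f(z),z-p\rangle+2\|y-z\|^2\ge0 .$$

To compute $\varphi(y)$, start at $z_0=w$ and let $z_{j+1}$ minimize
$$\big(f(z_j)+\langle\nabla f(z_j),z-z_j\rangle-t\big)_++\tfrac12\|z-z_j\|^2+\|z-y\|^2 .$$
This model lies above the true objective and exceeds it by at most $\|z-z_j\|^2$. Testing it at $z_j+\frac14(z(y)-z_j)$ shows that each step multiplies the optimality gap by at most $7/8$. The initial gap is at most $\|w-y\|^2$. So, within a distance of $w$ that is polynomial in $\ell$, both $\varphi$ and $\nabla\varphi$ can be computed to any fixed inverse polynomial accuracy with $O(\log2\ell)$ evaluations.

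Now define
$$P(y)=\varphi(y)+\sigma\log\Big(1+\frac{4\operatorname{dist}(y,B)^2}{G^2}\Big),\qquad \sigma=\frac{G^2}{8\log(1+4\ell^2/G^2)} .$$
The second term has gradient $2\sigma e/(G^2/4+\|e\|^2)$, where $e$ is $y$ minus its projection onto $B$. This gradient is $1$-Lipschitz, and $\langle e,y-p\rangle\ge\|e\|^2$. Therefore $P\ge0$, $P(w)\le G^2/8$, $\nabla P$ is $7$-Lipschitz, and
$$\operatorname{dist}(y,B)\ge G/2\ \Longrightarrow\ \langle\nabla P(y),y-p\rangle\ge\sigma. \tag{2.2}$$

Let $N=\lceil5\ell G/\sigma\rceil$, and let $\xi$ be a sufficiently small inverse polynomial in $\ell$. Start with $x_0=v_0=w$. For $i<N$, find $y_i\in[x_i,v_i]$ and $g_i$ such that
$$P(y_i)\le P(x_i)+\xi,\qquad\langle\nabla P(y_i),v_i-y_i\rangle\ge-\xi,\qquad\|g_i-\nabla P(y_i)\|\le\xi ,$$
and set
$$x_{i+1}=y_i-g_i/7,\qquad v_{i+1}=v_i-(\ell/G)g_i .$$

The point $y_i$ is found as follows. If the computed value of $P$ at $v_i$ does not exceed that at $x_i$, take $y_i=v_i$. Otherwise bisect the segment, keeping a piece whose first endpoint has computed value at most that of $x_i$ and whose second endpoint has a larger one. Since $\nabla P$ is Lipschitz, the first endpoint qualifies after $O(\log2\ell)$ bisections with sufficiently accurate values.

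Smoothness gives $P(x_{i+1})\le P(x_i)-\|g_i\|^2/16+2\xi$. For $\xi\le1/(32N)$ it follows that
$$P(y_i)\le 3G^2/16,\qquad\sum_i\|g_i\|^2\le3G^2 .$$
In particular, all points stay within polynomial distance of $w$.

Suppose that $\operatorname{dist}(y_i,B)\ge G/2$ for all $i<N$. Then (2.2) gives $\langle g_i,v_i-p\rangle\ge\sigma/2$, and so
$$\|v_N-p\|^2\le\ell^2-N\sigma\ell/G+3\ell^2<0 ,$$
which is absurd. Thus some $y_i$ lies within $G/2$ of $B$. The computed approximation $z$ of $z(y_i)$ satisfies $(f(z)-t)_++\|z-y_i\|^2\le G^2/4$, and hence (2.1). □

Call $c\in(4/5,1]$ *admissible* if there are a constant $C$ and a randomized *descent procedure* with the following property. Given $x$ and $\delta\ge1$, it makes at most $C\delta^c$ evaluations, and with probability at least $1/2$ it stops or returns $y$ with
$$f(y)\le f(x)-\delta,\qquad\|y-x\|\le C\delta .$$
This outcome can be checked, so repetition makes the failure probability exponentially small. The exponent $1$ is admissible, because a unit step against a gradient of norm greater than $1$ lowers $f$ by at least $1/2$.

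By (1.1), a solution $x$ of the regularized equation $\nabla f(x)+\lambda(x-a)=0$, $\lambda>0$, is the projection of $a$ onto $\{f\le f(x)\}$. The next procedure follows these projections approximately, using the distance to $a$ as its parameter instead of $\lambda$. The centre $a$ is chosen so that this distance hardly changes along the way.

Below, $\tilde O$ hides constants and logarithmic factors that do not depend on $f$ or $d$.

**Lemma 2.2.** *Let $c$ be admissible and put $c'=6c/(5c+2)$. There are a constant $C_1\ge1$ and a procedure which, given $x_0$ and $R\ge1$, makes $\tilde O(R^{c'})$ evaluations and stops or returns a point $y\in B(x_0,C_1R)$. With probability at least $1/4$, it stops or achieves*
$$f(y)\le f^*:=\min_{B(x_0,R)}f .$$

*Proof.* We may assume that $R$ exceeds a large constant. The procedure is cut off when its budget is spent, and it returns the best evaluated point of $B(x_0,C_1R)$. Suppose that it does not stop, and let $x^*\in B(x_0,R)$ attain $f^*$.

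If $\|\nabla f(x_0)\|\ge3R$, a step of length $2R$ against the gradient gives a value at most $f^*$. So we may assume that $f$ varies by $O(R^2)$ on $B(x_0,C_1R)$. Put
$$G=R^{2/(5c+2)},\qquad s=G^{c+1},\qquad D=G^{4c+1}.$$
Then $Ds=R^2$ and $R^{c'}=G^{3c}=R^2/s^2$.

*Step 1: the centre.* Let $N=\lceil R^2/s^2\rceil$ and $z_0=x_0$. For $j<N$ set
$$u_j=\nabla f(z_j)/\|\nabla f(z_j)\|,\qquad z_{j+1}=z_j-su_j .$$
As long as $f(z_j)>f^*$, the number $m_j=\langle u_j,z_j-x^*\rangle$ is nonnegative, and
$$\|z_{j+1}-x^*\|^2=\|z_j-x^*\|^2-2sm_j+s^2\le3R^2 .$$
If some $z_j$ has value at most $f^*$, the first such point proves the lemma. Otherwise summation gives $\sum_{j<N}m_j\le Ns$.

Choose $j<N$ uniformly at random, and put $z=z_j$ and $a=z+Du_j$. With probability at least $1/2$ we have $m_j\le2s$, which we assume from now on. Then
$$\|x^*-a\|^2\le D^2+4Ds+3R^2\le(D+4s)^2. \tag{2.3}$$
Write $\rho(x)=\operatorname{dist}(a,\{f\le f(x)\})$. By (1.1),
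$$f(b)\le f(z)\ \Longrightarrow\ \|b-z\|^2\le\|b-a\|^2-D^2 . \tag{2.4}$$
In particular $\rho(z)=D$.

*Step 2: the iteration.* The state is a triple $(x,r,\omega)$, initially $(z,D,4G)$. In each round, take a step of length $G$ from $x$ against the gradient, and then call the descent procedure with $\delta=4G^2$. We allow $O(\log R)$ repetitions per call, so that all calls succeed with conditional probability at least $1/2$. We obtain a point $w$ with
$$f(w)\le f(x)-G\|\nabla f(x)\|-3G^2,\qquad\|w-x\|=O(G^2)\le\sqrt{DG}. \tag{2.5}$$
Apply Lemma 2.1 to $w$ with $B=B(a,r+\omega/4)$ and $\ell=8\sqrt{D\omega}$.

- If it returns $y$ satisfying (2.1), the round is a *success*. The new state is $(y,\ r,\ \max\{\omega/2,4G\})$.
- Otherwise the round is a *failure*. The new state is $(w,\ r+\omega/4,\ 4\omega)$.

In both cases $f(x)$ decreases. We analyse the rounds up to and including the first that ends with $f(x)\le f^*$.

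*Step 3: the invariant.* We claim that $\rho(x)\ge r$ always holds, and that some present or former value $b$ of $x$ satisfies
$$\|x-b\|\le\sqrt{D\omega},\qquad\rho(b)\ge r-\omega,\qquad\|b-a\|\le r+\omega. \tag{2.6}$$
Initially we take $b=z$.

Suppose that the claim holds at the start of a round. Since $f(x)>f^*$, (2.3) gives $r\le D+4s$. Every earlier failure therefore began with $\omega\le16s$, so at present $\omega\le64s$. In particular $\omega\le r\le2D$.

After a success, $\|y-a\|\le r+\omega/4+G\le r+\omega/2$, and we take $b=y$.

After a failure, (2.5) shows that (2.6) persists with the same $b$. It remains to prove $\rho(w)\ge r+\omega/4$. Suppose that some $p\in B(a,r+\omega/4)$ has $f(p)\le f(w)$. The midpoint of $p$ and $b$ lies in $\{f\le f(b)\}$, so the parallelogram law gives
$$\tfrac14\|p-b\|^2\le(r+\omega)^2-(r-\omega)^2\le8D\omega .$$
Hence $\|p-w\|\le8\sqrt{D\omega}$, and Lemma 2.1 would have produced a success. The claim follows.

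By (2.4) and (2.6), all these states, including the last, satisfy $\|x-x_0\|=O(\sqrt{Ds})=O(R)$. This fixes $C_1$.

*Step 4: the cost.* Leave the last round aside. Since $r$ grows by at most $4s$, the values of $\omega$ in the failures sum to at most $16s$. So there are at most $4s/G$ failures, and together they raise $\omega$ by at most $48s$. A success with $\omega>4G$ halves $\omega$. Hence the values of $\omega$ in such successes sum to at most $96s$.

Now consider consecutive successes with $\omega=4G$, starting at $x^0$ and producing $x^1,x^2,\dots$. Put $d_i=f(x^0)-f(x^i)$. Since $\rho(x^0)\ge r$, we have $f\ge f(x^0)$ on $B(a,r)$. For $i\ge1$ the point $x^i$ is within $2G$ of this ball, so
$$d_i\le2G\|\nabla f(x^i)\|+2G^2 .$$
Together with (2.1) and (2.5), this gives $d_1\ge2G^2$ and $d_{i+1}\ge\frac32d_i$. As $d_i=O(R^2)$, such a run has length $O(\log R)$. Any two such runs are separated by a failure.

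The sum of $\omega$ over all rounds is therefore $O(s\log R)$. One round costs
$$\tilde O\big(G^{2c}+\sqrt{D\omega}/G\big)=\tilde O\big(G^{2c}\,\omega/G\big)$$
evaluations. The total is $\tilde O(G^{2c}s/G)=\tilde O(G^{3c})$. □

**Lemma 2.3.** *If $c$ is admissible, then so is every exponent in $(c',1]$.*

*Proof.* Fix an integer $k\ge1$. Given $x$ and $\delta\ge1$, put
$$m=\lceil(2\delta)^{1/k}\rceil,\qquad\delta_j=\delta/m^j,\qquad R_j=2^{k+1}(2C_1)^{k-j}\delta_j\quad(0\le j\le k).$$
Then $\delta_k\le1/2$ and $R_j\ge1$. We shall call the procedure of Lemma 2.2 at most $km+1$ times. Each call is repeated $O(\log2\delta)$ times and its best output is kept, so that all calls succeed with probability at least $1/2$.

Call $y$ *$j$-flat* if $f\ge f(y)-\delta_j$ on $B(y,R_j)$. Apply Lemma 2.2 at $x$ with radius $R_0$. Either it gives the required descent, or $x$ is $0$-flat.

From a $j$-flat point, make $m$ successive calls with radius $R_{j+1}$, each starting at the previous output. They move a total distance of at most $mC_1R_{j+1}=R_j/2$, so they lower $f$ by at most $\delta_j$. One of them lowers $f$ by at most $\delta_{j+1}$, and its starting point is $(j+1)$-flat.

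At a $k$-flat point, a unit gradient step lowers $f$ by at most $1/2$. Hence $\|\nabla f\|\le1$ there, and the computation stops. The cost is $\tilde O(\delta^{c'+1/k})$, and $k$ is arbitrary. □

*Proof of Theorem 2.1.* We have
$$\frac1{c'}-\frac54=\frac13\Big(\frac1c-\frac54\Big).$$
Starting from $c=1$, Lemma 2.3 therefore shows that every $c\in(4/5,1]$ is admissible. Take such a $c$ with $c\le4/5+\eta$.

Under (A), a descent by $\delta=\kappa+1$ is impossible, so the descent procedure stops with probability at least $1/2$. Under (B), apply Lemma 2.2 three times with $R=\kappa$. A point of value at most $f^*$ is then a global minimizer, hence stationary, and $c'<c$. Running both procedures covers both hypotheses. □

An error bound turns Theorem 2.1 into a linear rate.

**Theorem 2.2.** *Let $f$ be quasiconvex with $L$-Lipschitz gradient and a nonempty set $S$ of minimizers. Suppose that $\|\nabla f(x)\|\ge\mu\operatorname{dist}(x,S)$ for all $x$, where $\mu\in(0,L]$ is known. Then, for every $\eta>0$, an $\varepsilon$-stationary point can be found with an expected number of evaluations*
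$$O_\eta\big((L/\mu)^{4/5+\eta}\log(2+\|\nabla f(x_0)\|/\varepsilon)\big).$$

*Proof.* At any non-stationary point $x$, hypothesis (B) holds with accuracy $\|\nabla f(x)\|/2$ and $\kappa=2L/\mu$. So the gradient norm is halved after at most two applications of Theorem 2.1 on average. □

This covers solvable problems with a strongly pseudomonotone gradient. Without quasiconvexity, the dependence on the condition number is linear even under the Polyak–Łojasiewicz inequality [13].

## 3. Examples

The examples of this section prove that the exponent in Theorem 2.1 cannot be lowered.

**Theorem 3.1.** *Let $\eta,L,\varepsilon>0$, and let $\kappa$ be large enough in terms of $\eta$. There is a dimension $d$, polynomial in $\kappa$, with the following property. For every randomized method there is a pseudoconvex $C^2$ function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, satisfying both* (A) *and* (B)*, such that with probability at least $3/4$ none of the first $\kappa^{4/5-\eta}$ evaluated points is $\varepsilon$-stationary.*

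As in [2], we construct a function that reveals one coordinate per evaluation and then rotate it at random. The smoothed maxima used as building blocks come from [4, 9]. The difficulty is to keep the sublevel sets convex, the Hessian bounded and the gradient large at the same time.

Our sublevel sets are rounded orthants which shrink as a time $t$ grows, forcing the coordinates to become positive one after another. Smoothness requires the old faces to move whenever a new one does, and the terms $E_v$ below supply this motion. The contribution of a block of coordinates disappears once these coordinates are large, which keeps the total motion small. The index $l$ prevents this motion from being much faster at corners than on faces.

**Example 3.1.** Fix an integer $J\ge2$, let $M$ be a large integer, and put
$$n=M^J,\qquad A=2J+4,\qquad k=2J+2 .$$
We write $X\lesssim Y$ if $X\le M^CY$ for all $M\ge M_0(J)$, where $C$ is an **absolute** constant. Thus constants depending only on $J$ are $\lesssim1$. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

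*Blocks and times.* A block of height $j\in\{0,\dots,J\}$ is a set $\{pM^j+1,\dots,(p+1)M^j\}\subset\{1,\dots,n\}$ with $p$ an integer. The blocks form a tree. Let $v^+$ be the parent of $v$, with $v^+=v$ for the root. For $x\in\mathbb R^n$ put
$$G_v=|v|^{5/8},\quad s_v=|v|^{3/4},\quad H_v=|v|^{9/8},\quad\delta_v=|v|^{5/4},\quad\mu_v=\min_{i\in v}x_i .$$

Give each block an interval $I_v=[t_v,t_v+5\delta_v]$ and a local time $\vartheta_v=(t-t_v)/\delta_v$. The root has $t_v=0$. The intervals of the children of $v$ are placed disjointly, in their natural order, in the part of $I_v$ where $2\le\vartheta_v\le3$. This is possible when $M^{1/4}>5$.

Let $\beta$ be the smooth step from $0$ to $1$ whose derivative is a multiple of $e^{-1/(r(1-r))}$ on $(0,1)$ and vanishes elsewhere. Since $|\beta''|\le C_J(\beta')^{1-1/J}$, we have
$$|\beta''|\lesssim\beta'+1/n . \tag{3.1}$$

*Convex building blocks.* On the coordinates of $v$ define
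$$g_v(x)=\max_{i\in v}\big(-x_i-(i-\min v)H_v/|v|\big)\in[-\mu_v-H_v,\,-\mu_v].$$
Let $g_v^\gamma$ be the Moreau envelope of $g_v$ with parameter $\gamma$, mollified over a ball of radius $\gamma$. It is smooth and convex, its Hessian has norm at most $1/\gamma$, and $|g_v^\gamma-g_v|\le2\gamma$. Its gradient at $x$ is an average of subgradients of $g_v$ at points within $2\gamma$ of $x$. With $\gamma_v=H_v/(5|v|)$, put
$$U_v=\big(5+g_v^{\gamma_v}/H_v\big)_+^3,\qquad V_v=\big(9+g_v^{H_v}/H_v\big)_+^3 .$$
These functions are $C^2$, convex and nonincreasing in each coordinate. The following properties follow directly.

- **(U1)** $U_v\le V_v$. If $\mu_v\le H_v$, then $U_v\ge1$. If $\mu_v\ge11H_v$, both functions vanish with their first two derivatives.
- **(U2)** If $\mu_v\ge-8AH_v$, both functions are $\lesssim1$ and their gradients are $\lesssim H_v^{-1}$. Moreover $\|\nabla^2U_v\|\lesssim G_v^{-2}$ and $\|\nabla^2V_v\|\lesssim H_v^{-2}$.
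- **(U3)** If $i-1,i\in v$ and $|x_{i-1}|,|x_i|<1/20$, then $\partial_iU_v=0$. If $x_i>16H_v$, then $\partial_iU_v=\partial_iV_v=0$.

For the first part of (U3), note that consecutive offsets in $g_v$ differ by $5\gamma_v>4\gamma_v+1/10$. For the second, the $i$-th piece can be maximal within distance $2H_v$ of $x$ only if $x_i\le\mu_v+5H_v$.

*The moving set.* With an absolute constant $C_0$ chosen below, define
$$Y_u=\beta(\vartheta_u/5)\big[U_u+\beta(\vartheta_u-3)(V_u-U_u)\big],\qquad E_v=M^{-C_0}\sum_{u\subseteq v^+}G_uY_u ,$$
where $u$ runs over blocks. For the root put $b_v=1$ and $\alpha_v=-A+2A(\vartheta_v-3)$. For every other block put
$$b_v=\beta(\vartheta_{v^+}),\qquad\alpha_v=-A+2A\beta(\vartheta_v-3)-M\big(1-\beta(\vartheta_{v^+}-1)\big).$$
For each integer $l$ between $0$ and the height of $v$, let
$$q_{v,l}=\alpha_v+2l+\frac{E_v}{M^{l/2}s_v},\qquad T_{v,l}=M^{-l}\sum_{i\in v}\Big(q_{v,l}-\frac{x_i}{s_v}\Big)_+^3 .$$
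Finally, set
$$\Phi(x,t)=\sum_{v,l}b_v\,(T_{v,l}-1)_+^k .$$
This function is $C^2$, convex in $x$, nonincreasing in each $x_i$ and nondecreasing in $t$. The symbol $\nabla$ will refer to the variable $x$.

Fix $(x,t)$. Call a block $z$ *running* if $1\le\vartheta_z\le4$ and $\mu_z\le H_z$. The running blocks are nested. Let $G=G_z$ for the smallest of them, and let $G=n^{5/8}$ if there is none. Call a pair $(v,l)$ *active* if $b_v>0$ and $T_{v,l}>1$. The other terms of $\Phi$ vanish with their first two derivatives.

**Lemma 3.1.** *For a suitable absolute constant $C_0$, the following hold whenever $\Phi(x,t)\le1$.*

(a) *If $b_v=1$, then $T_{v,l}\le2$ and $\mu_v\ge(\alpha_v-2)s_v$. In particular, $\mu_v\ge-8As_v$ if $\vartheta_v\ge0$, and $\mu_v\ge s_v$ if $\vartheta_v\ge4$.*

(b) *For every $v$ we have $0\le E_v\le s_v$ and*
$$\|\nabla E_v\|\lesssim1,\quad\|\nabla^2E_v\|\lesssim G^{-1},\quad0\le\partial_tE_v\lesssim G^{-1},\quad\|\partial_t\nabla E_v\|\lesssim G^{-2},\quad|\partial_t^2E_v|\lesssim G^{-3}.$$

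(c) *The number of active pairs is $\lesssim1$. For each of them, $b_v=1$, $b_v'=b_v''=0$ and $G\lesssim G_v$. Moreover, either $\partial_tE_v\gtrsim G^{-1}$, or $v$ is the root and $G=G_v$.*

*Proof.* (a) Each term of $\Phi$ is at most $1$, so $T_{v,l}\le2$. The case $l=0$ gives the bound on $\mu_v$. If $\vartheta_v\ge0$, then $b_v=1$ and $\alpha_v\ge-7A$. If $\vartheta_v\ge4$, then $\alpha_v\ge A$.

(b) Call $u$ *live* if $\vartheta_u>0$ and $\mu_u<11H_u$. Only live blocks contribute to $E_v$ and its derivatives. By (a), the bounds (U2) apply to them.

Let $u$ be live, of size $m$. Let $z$ be its smallest ancestor with $s_z\ge11H_u$, if there is one. Then $|z|\lesssim m^{3/2}$, $\vartheta_z>2$ and $\mu_z<s_z$. By (a), $z$ is running, so $z$ is the same for all live blocks of size $m$. If there is no such ancestor, then $n\lesssim m^{3/2}$. In either case,
$$\#\{\text{live blocks of size }m\}\lesssim m^{1/2},\qquad G\lesssim m^{15/16}. \tag{3.2}$$

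The blocks of size $m$ therefore contribute to $\sum_{u\subseteq v^+}G_uY_u$ an amount
$$\lesssim\min\{|v|,m^{3/2}\}\,m^{-3/8}\le|v|^{3/4}=s_v .$$
There are $J+1$ sizes, and none of these bounds involves $C_0$. So we can fix $C_0$ such that $E_v\le s_v$. Likewise, the contribution of size $m$ to $\|\nabla E_v\|$ is $\lesssim m^{1/2}m^{5/8}m^{-9/8}=1$.

If $u$ is live and $t$ lies beyond $I_u$, then $Y_u=V_u$ near time $t$. Such blocks contribute nothing to the time derivatives. By (3.2), those of size $m$ contribute to the Hessian an amount
$$\lesssim m^{1/2}m^{5/8}m^{-9/4}=m^{-9/8}\lesssim G^{-1}.$$

There remain at most $J+1$ live blocks with $t\in I_u$. Each is the root or has a running parent, because $11H_u\le H_{u^+}$. Hence $G\lesssim G_u$. By (U2), the derivatives $\nabla^2$, $\partial_t$, $\partial_t\nabla$ and $\partial_t^2$ of $G_uY_u$ are $\lesssim G_u^{-1}$, $G_u^{-1}$, $G_u^{-2}$ and $G_u^{-3}$, respectively. This proves (b).

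(c) Let $(v,l)$ be active, with $v$ not the root. Then $\vartheta_{v^+}>0$, and (b) gives $\mu_v<(\alpha_v+2J+1)s_v$.

If $\vartheta_{v^+}<1$, this yields $\mu_v<-Ms_v=-M^{1/4}s_{v^+}$, contrary to (a). Also $\mu_v<2As_v<s_{v^+}$, so (a) gives $\vartheta_{v^+}<4$. Thus $v^+$ is running. This bounds the number of active pairs and proves the assertions on $b_v$ and $G$. For the root these assertions are immediate.

If there is a smallest running block $z$, then $z\subseteq v^+$ for every active pair. By (U1),
$$\partial_tE_v\gtrsim G_z\,\beta'(\vartheta_z/5)\,U_z/\delta_z\gtrsim G^{-1}.$$
If no block is running, only the root can occur in an active pair. □

**Lemma 3.2.** *The equation $\Phi(x,\tau(x))=1$ defines a $C^2$ function $\tau$ on $\mathbb R^n$. It is quasiconcave and nondecreasing in each coordinate, and*
$$1\lesssim\|\nabla\tau\|\lesssim n^{5/8},\qquad\|\nabla^2\tau\|\lesssim1 .$$

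*Proof.* Let $\Phi(x,t)=1$ and fix an active pair. Write $T=T_{v,l}$, $q=q_{v,l}$, $m=M^l$, and
$$\zeta_i=(q-x_i/s_v)_+\quad(i\in v),\qquad\nu=\frac1{\sqrt m\,s_v}.$$
Note that $\delta_v^{-1}\le\nu\lesssim G^{-1}$ and $\delta_v^{-1}\lesssim G^{-2}$.

By Lemma 3.1, $\zeta_i\le2J+3$. At most $2Mm$ of the $\zeta_i$ are nonzero. This is clear if $m=|v|$. Otherwise each nonzero $\zeta_i$ produces a summand at least $1$ in $M^{l+1}T_{v,l+1}$, and $T_{v,l+1}\le2$. Since $\sum\zeta_i^3>m$, we obtain
$$\sum\zeta_i\approx\sum\zeta_i^2\approx\sum\zeta_i^4\approx m. \tag{3.3}$$

Next, $q_t=\alpha_v'+\nu\,\partial_tE_v$ with $0\le\alpha_v'\lesssim\delta_v^{-1}$. Lemma 3.1 gives
$$\nu/G\lesssim q_t\lesssim\min\{\nu,G^{-2}\}. \tag{3.4}$$
In the last case of Lemma 3.1(c), the lower bound comes from $\alpha_v'=2A/G^2$. By (3.1) and $1/(n\delta_v)\le\nu/G$, we also have $|\alpha_v''|\lesssim q_t/G^2$. Hence
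$$\|\nabla q\|\lesssim\nu,\qquad\|\nabla^2q\|\lesssim q_t,\qquad\|\nabla q_t\|\lesssim q_t/G,\qquad|q_{tt}|\lesssim q_t/G^2 .$$

Differentiating $T$, with $\mathbf e_i$ the coordinate vectors, gives
$$T_t=\frac3m\sum\zeta_i^2\,q_t,\qquad\nabla T=\frac3m\sum\zeta_i^2\,(\nabla q-\mathbf e_i/s_v).$$
All coordinates of $\nabla q$ are nonpositive, so there is no cancellation in $\nabla T$. By (3.3), $T_t\approx q_t$ and $\|\nabla T\|\approx\nu$. Differentiating once more and using (3.4), we get
$$\begin{aligned}
\|\nabla^2T\|&\lesssim\nu^2+\|\nabla^2q\|\lesssim T_t,\\
\|\nabla T_t\|&\lesssim\nu q_t+\|\nabla q_t\|\lesssim T_t/G,\\
|T_{tt}|&\lesssim q_t^2+|q_{tt}|\lesssim T_t/G^2 .
\end{aligned}$$
By (3.4), the products $\|\nabla T\|^2$, $\|\nabla T\|T_t$ and $T_t^2$ obey the same three bounds.

Let $\chi(T)=(T-1)_+^k$. Since $\Phi=1$ and there are $\lesssim1$ active pairs, one of them has $\chi'\ge\chi\gtrsim1$. Therefore $\Phi_t\gtrsim n^{-2}$. Considering separately $T-1\ge1/M$ and $T-1<1/M$ shows that $\chi''\lesssim\chi'+n^{-2}$. Summing over the active pairs, we find $\sum\chi''T_t\lesssim\Phi_t$, and consequently
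$$\|\nabla^2\Phi\|\lesssim\Phi_t,\qquad\|\nabla\Phi_t\|\lesssim\Phi_t/G,\qquad|\Phi_{tt}|\lesssim\Phi_t/G^2. \tag{3.5}$$
All the vectors $\nabla T$ have nonpositive coordinates, so $\|\nabla\Phi\|\approx\sum\chi'\nu$. By (3.4),
$$\Phi_t\lesssim\|\nabla\Phi\|\lesssim G\,\Phi_t. \tag{3.6}$$

For fixed $x$, the nondecreasing function $\Phi(x,\cdot)$ runs from $0$ to $\infty$ and has positive derivative where it equals $1$. So $\tau$ is well defined and $C^2$. The sets $\{\tau\ge t\}=\{\Phi(\cdot,t)\le1\}$ are convex. Finally, $\nabla\tau=-\nabla\Phi/\Phi_t$ and
$$\Phi_t\|\nabla^2\tau\|\le\|\nabla^2\Phi\|+2\|\nabla\Phi_t\|\,\|\nabla\tau\|+|\Phi_{tt}|\,\|\nabla\tau\|^2 .$$
The remaining assertions follow from (3.5) and (3.6). □

The next lemma describes what an evaluation of $\tau$ reveals. Put $\delta=n^{5/4}$.

**Lemma 3.3.** (a) *If $j\le n$ and $|x_i|<1/20$ for all $i\ge j$, then $\tau(x)<3\delta$ and $\partial_i\tau(x)=0$ for $i>j$.*

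(b) *If $x_1<-n^2$ and $x_i>x_1+n^2$ for all $i\ge2$, then $\tau(x)<0$ and $\partial_i\tau(x)=0$ for $i\ge2$.*

(c) *If $\tau(x)<4\delta$, then $\min_ix_i<2An^{3/4}$, and $\partial_i\tau(x)=0$ whenever $x_i>n^2$.*

(d) *If all $x_i\ge0$, then $\tau(x)>0$.*

*Proof.* In (a)–(c) we work at time $t=\tau(x)$.

(a) By Lemma 3.1(a), the block $\{j\}$ has local time less than $4$. So its proper ancestors have local time less than $3$, and in particular $t<3\delta$.

Let $i>j$ and $v\ni i$. If $j\notin v$, then $t<t_v$ and $Y_v=0$. If $j\in v$, then $Y_v$ is a multiple of $U_v$, and $\partial_iY_v=0$ by (U3). In both cases $\alpha_v\le-A$, so $q_{v,l}\le-3$ and the $i$-th summand of $T_{v,l}$ vanishes nearby. Hence $\partial_i\Phi=0$.

(b) Lemma 3.1(a) forces $t<0$. Then only the terms of the root $v$ are present, and $E_v=0$. The same lemma gives $q_{v,l}s_v\le x_1+(2J+2)s_v<x_i$ for $i\ge2$.

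(c) Here every $q_{v,l}$ is less than $2A$. The first assertion holds because some pair is active. The second follows from this bound and (U3).

(d) In this case $\Phi(x,0)=0$. □

*Proof of Theorem 3.1.* We may take $x_0=0$. Let $e_2,\dots,e_n$ be orthonormal vectors in $\mathbb R^d$, and let $\varrho=n^4$. Define
$$X(y)=\Big(4\varrho-2\sqrt{\|y\|^2+\varrho^2},\ \langle e_2,y\rangle,\dots,\langle e_n,y\rangle\Big),$$
$$\psi(t)=\int_t^\infty\big(1-\beta(r/\delta-3)\big)\,dr,\qquad f=\psi\circ\tau\circ X .$$

*Properties of $f$.* The coordinates of $X$ are concave and $\psi$ is nonincreasing, so $f$ is quasiconvex by Lemma 3.2. That lemma also gives $\|\nabla^2f\|\lesssim1$, since $|\psi''|\lesssim n^{-5/4}$ and $\|\nabla^2X_1\|\le2/\varrho$.

Suppose that $\tau(X(y))<4\delta$. We have
$$\nabla(\tau\circ X)=\partial_1\tau\,\nabla X_1+\sum_{i\ge2}\partial_i\tau\,e_i .$$
We use Lemma 3.3(c). If $\partial_1\tau>0$, then $X_1\le n^2$, which implies $\|\nabla X_1\|\ge1$. If $i\ge2$ and $\partial_i\tau>0$, then $\langle\nabla X_1,e_i\rangle\ge-2n^2/\varrho$. Expanding the square gives
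$$\|\nabla(\tau\circ X)\|^2\ge(1-4n^{5/2}/\varrho)\|\nabla\tau\|^2\gtrsim1 .$$
Thus $\nabla f$ vanishes only where $f=0=\min f$. If $f(y')<f(y)$, then $\nabla f(y)\ne0$, and (1.1) applied on a neighbourhood of $y'$ gives $\langle\nabla f(y),y'-y\rangle<0$. So $f$ is pseudoconvex. Moreover,
$$\tau(X(y))<3\delta\ \Longrightarrow\ \|\nabla f(y)\|\gtrsim1. \tag{3.7}$$
By Lemma 3.3(d), $f(0)\le4n^{5/4}$. By Lemma 3.3(c), the point $2An^{3/4}\sum_{i\ge2}e_i$ minimizes $f$, and its norm is at most $2An^{5/4}$.

*The random frame.* Choose $(e_2,\dots,e_n)$ uniformly at random, and fix the random choices of the method. Consider a simulated run in which the $j$-th query $y_j$, for $j\le n-1$, is answered as if the coordinates $X_i$ with $i>j+1$ were identically zero. Then $y_j$ depends only on $e_2,\dots,e_j$. Given these vectors, each $e_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality,
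$$\Pr\big(\|y_j\|<10\varrho\ \text{ and }\ |\langle e_i,y_j\rangle|\ge1/20\big)\le\frac{40000\,\varrho^2}{d-n}\qquad(i>j).$$
For a suitable $d=O(n^{10})$, none of these events occurs with probability at least $3/4$.

Assume that none occurs. If $\|y_j\|<10\varrho$, Lemma 3.3(a) applies with index $j+1$. If $\|y_j\|\ge10\varrho$, then $X_1(y_j)\le-\|y_j\|-6\varrho$, and Lemma 3.3(b) applies. In either case, $X(y_j)$ and its truncation lie in an open convex region on which $\tau$ does not depend on the truncated coordinates.

The simulated answers are therefore the true ones, and the simulated run is the true run. Also $\tau(X(y_j))<3\delta$, so (3.7) holds at all of $y_1,\dots,y_{n-1}$. By averaging, there is a fixed frame for which this happens with probability at least $3/4$ over the choices of the method.

*Scaling.* Rescale $f$ to the prescribed $L$ and $\varepsilon$. Then (A) and (B) hold whenever $\kappa\ge M^{5J/4+C}$, where $C$ is absolute, and the first $M^J-1$ points are not $\varepsilon$-stationary. Choose $J$ with $J/(5J/4+C)>4/5-\eta$, and then the largest integer $M$ allowed by $\kappa$. For large $\kappa$ we obtain $M^J-1\ge\kappa^{4/5-\eta}$. □

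The proof of Lemma 2.2 chooses its centre at random, and its Step 4 uses the absence of constraints. We do not know whether either restriction is essential.

**Open question.** *Is the exponent $4/5$ attained by a deterministic method? Does it remain valid for $\mathrm{VI}(K,\nabla f)$ when $K$ is an arbitrary closed convex set given by its projection?*

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I, II*, Math. Program. **184** (2020), 71–120, and **185** (2021), 315–355.

[3] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905.

[4] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity **31** (2015), 1–14.

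[5] N. T. Hao, *Tikhonov regularization algorithm for pseudomonotone variational inequalities*, Acta Math. Vietnam. **31** (2006), 283–289.

[6] E. Hazan, K. Y. Levy and S. Shalev-Shwartz, *Beyond convexity: stochastic quasi-convex optimization*, Advances in Neural Information Processing Systems **28** (2015).

[7] O. Hinder, A. Sidford and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, Conference on Learning Theory, 2020.

[8] S. Karamardian, *Complementarity problems over cones with monotone and pseudomonotone maps*, J. Optim. Theory Appl. **18** (1976), 445–454.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[10] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004, Section 3.2.

[11] Yu. Nesterov, *How to make the gradients small*, Optima **88** (2012), 10–11.

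[12] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, *Primal-dual accelerated gradient methods with small-dimensional relaxation oracle*, Optim. Methods Softw. **36** (2021), 773–810.

[13] P. Yue, C. Fang and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, Conference on Learning Theory, 2023.
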